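\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pn}[1]{|\!|\!|#1|\!|\!|}

\title{Stochastic Gradient Descent for Distribution Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distribution regression the inputs are probability measures, each seen only through
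a finite sample. M\"ucke proved a finite-sample error bound for tail-averaged mini-batch
stochastic gradient descent (SGD) in this model. We give a short proof of that theorem.
It compares SGD with population gradient descent in a time-averaged norm, treats all
degrees of smoothness at once, and imports only two standard Bernstein inequalities.
The resulting bound is also sharper: it has no factor logarithmic in the number of
iterations, and it gives the same learning rates with fewer second-stage samples.
\end{abstract}

\section{Introduction}

Distribution regression \cite{Poczos} asks to predict a real label from a probability
measure. The training set consists of $n$ labelled measures, but the learner sees only
$N$ points drawn from each. A common strategy is to map the empirical measures into a
Hilbert space by a kernel mean embedding \cite{Smola} and to run a kernel method there.

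For kernel ridge regression (KRR) this strategy was analyzed in \cite{Szabo} and
\cite{Fang}. Later work covers robust losses \cite{Yu}, coefficient-based regularization
\cite{Mao} and nearly unbiased embeddings \cite{Bachoc}. The guarantee for SGD is due to
M\"ucke \cite{Muecke}, building on the one-stage theory of multi-pass SGD
\cite{LinRosasco,PRB,MNR}. We know of no proof of her theorem other than the original.

That proof has several layers. It bounds the error of general spectral filters,
specializes to gradient descent (GD) on the first-stage data, passes to GD on the
second-stage data, and finally to SGD. The last two steps need norm bounds for random
iterates. The smoothness ranges $r\le\frac12$, $\frac12\le r\le1$ and $r>1$ are argued
separately, and key estimates are imported from \cite{Fang,FS,MNR}.

\paragraph{Contributions.}
We prove the main theorem of \cite{Muecke}, under the same hypotheses and for all $r>0$,
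without these layers. The argument rests on three observations.
\begin{enumerate}
\item Both sampling errors need only be evaluated along the \emph{deterministic} path of
population GD, and only in mean square over time. The whole path is then handled by
Bernstein's inequality for one random vector, and smoothness enters only through
scalar estimates.
\item The mean squared residuals of SGD at the data points satisfy a linear inequality
whose matrix has row and column sums at most $\frac14$. This controls the SGD noise in a
few lines, whether or not the model is well-specified.
\item The second stage perturbs the sampling operator by $O(N^{-\alpha/2})$. If one works
with this operator instead of the covariance, the triangle inequality suffices.
\end{enumerate}
As a by-product, one condition on the bag size, $N\ge(\eta T)^{(2r+1)/\alpha}$, is enough
in all regimes. Here $\eta$ is the step size, $T$ the number of iterations and $\alpha$
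the H\"older exponent of the kernel.

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the model and the algorithm. Section~\ref{sec:results}
states the results, and Section~\ref{sec:discussion} relates them and their proof to
earlier work. Complete proofs are in the Appendix.

\section{The Distribution Regression Problem}\label{sec:setup}

We keep the setting of \cite{Muecke}. Let $\cX$ be a compact topological space.
In the first stage, i.i.d.\ pairs $(x_j,y_j)$, $j=1,\dots,n$, are drawn, where $x_j$ is a
Borel probability measure on $\cX$ and $|y_j|\le M$. In the second stage, given these
pairs, a bag $x_{j,1},\dots,x_{j,N}$ is drawn i.i.d.\ from each $x_j$. Only the bags and
the labels are observed.

\subsection{Kernel Mean Embeddings}

Let $G$ be a continuous positive semidefinite kernel on $\cX$, with reproducing kernel
Hilbert space (RKHS) $\cH_G$. A measure $x$ and the $j$-th bag are represented by
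\[
\mu_x=\int_\cX G(s,\cdot)\,dx(s),\qquad \hat\mu_j=\frac1N\sum_{i=1}^N G(x_{j,i},\cdot).
\]
We write $\mu_j=\mu_{x_j}$ and $D=\{(\mu_j,y_j)\}_{j=1}^n$. The set of embeddings of all
probability measures on $\cX$ is denoted by $\Omega\subset\cH_G$.

\subsection{Least Squares Regression on the Embeddings}

Let $\rho$ be the law of $(\mu_j,y_j)$, let $\rho_\mu$ be its first marginal, and put
$L^2=L^2(\Omega,\rho_\mu)$. The target is $f_\rho(\mu)=\int y\,d\rho(y|\mu)$, which
satisfies $|f_\rho|\le M$. The excess risk of $f$ for the square loss equals
$\|f-f_\rho\|_{L^2}^2$. Estimators are taken from the RKHS $\cH_K$ of a kernel $K$ on
$\Omega$, and we abbreviate $K_\mu=K(\mu,\cdot)$.

\begin{assumption}[Boundedness]\label{ass:bounded}
$G(s,s)\le\gamma^2$ for all $s\in\cX$, and $K(\mu,\mu)\le\kappa^2$ for all $\mu\in\Omega$.
\end{assumption}

Let $S:\cH_K\to L^2$ be the inclusion. The integral operator $L_K=SS^*$ and the covariance
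operator $\Sigma=S^*S=\E[K_\mu\otimes K_\mu]$ are positive, have the same nonzero
eigenvalues, and have trace at most $\kappa^2$. The effective dimension is
$\cN(\lambda)=\tr\big(L_K(L_K+\lambda)^{-1}\big)$.

\subsection{Two-Stage SGD}

Fix a step size $\eta>0$, a batch size $b$ and a horizon $T$. Let
$J=(j_1,\dots,j_{bT})$ be i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of the data.
The algorithm starts at $h_0=0$, iterates
\begin{equation}\label{eq:sgd}
h_{t+1}=h_t+\frac{\eta}{b}\sum_{i=bt+1}^{b(t+1)}
\big(y_{j_i}-h_t(\hat\mu_{j_i})\big)K_{\hat\mu_{j_i}},
\end{equation}
and returns the tail average\footnote{In \cite{Muecke} the prefactor is written $2/T$,
which is the same for even $T$. For odd $T$ it would rescale the average by $1+1/T$ and
add a term $M/T$ to the bounds. The zero initialization is the one used in the proofs of
\cite{Muecke}.}
\[
\bar h_T=\frac1{\lceil T/2\rceil}\sum_{t=\lfloor T/2\rfloor+1}^{T}h_t .
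\]
A bar denotes the same average for any other sequence. We write $\E_J$ for the
expectation over $J$, and $\E[\,\cdot\,|D]$ for the expectation over $J$ and the bags,
given $D$.

\section{Main Results}\label{sec:results}

The remaining hypotheses are also those of \cite{Muecke}.

\begin{assumption}[H\"older Property]\label{ass:holder}
There are $\alpha\in(0,1]$ and $L>0$ such that
$\|K_\mu-K_{\mu'}\|_{\cH_K}\le L\|\mu-\mu'\|_{\cH_G}^\alpha$ for all $\mu,\mu'\in\Omega$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:source}
There are $r,R>0$ such that $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_{L^2}\le R$.
\end{assumption}

\begin{assumption}[Effective Dimension]\label{ass:dim}
There are $\nu\in(0,1]$ and $c_\nu<\infty$ such that
$\cN(\lambda)\le c_\nu\lambda^{-\nu}$ for all $\lambda>0$.
\end{assumption}

The last assumption is needed only for the corollaries.

\begin{theorem}\label{thm:main}
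Let Assumptions \ref{ass:bounded}, \ref{ass:holder} and \ref{ass:source} hold. Let
$\delta\in(0,1]$, $\eta\kappa^2\le\frac14$, $\lambda=(\eta T)^{-1}$ and
\begin{equation}\label{eq:n}
n\ge\frac{32\kappa^2\log(4/\delta)}{\lambda}
\log\Big(e\,\cN(\lambda)\Big(1+\frac{\lambda}{\|L_K\|}\Big)\Big).
\end{equation}
Then, with probability at least $1-\delta$ over $D$,
\begin{equation}\label{eq:main}
\E\big[\|S\bar h_T-f_\rho\|_{L^2}\,\big|\,D\big]\le C\log(6/\delta)
\left((\eta T)^{-r}+\sqrt{\frac{\cN(\lambda)}{\min\{n,bT\}}}
+\frac{\sqrt{\eta T}}{N^{\alpha/2}}+\frac{\eta T}{N^{\alpha}}\right),
\end{equation}
where $C$ depends only on $\gamma,\kappa,\alpha,L,M,R$ and $r$.
\end{theorem}

A term-by-term comparison gives the main theorem of \cite{Muecke}.

\begin{corollary}[M\"ucke's Bound]\label{cor:muecke}
If Assumption \ref{ass:dim} holds as well, then on the same event
\begin{align}
\E\big[\|S\bar h_T-f_\rho\|_{L^2}\,\big|\,D\big]\le C'\log(6/\delta)\Bigg(
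&(\eta T)^{-r}+\sqrt{\frac{\cN(\lambda)}{n}}+\frac{(\eta T)^{\frac12-r}}{\sqrt n}\notag\\
&+\log(T)\frac{\eta T}{N^{\alpha/2}}
\Big(1+\mathbf 1_{\{r\le1/2\}}(\eta T)^{\max\{\nu,1-2r\}}\Big)\label{eq:muecke}\\
&+\sqrt{\frac\eta b(\eta T)^{\nu-1}}
\Big(\mathbf 1_{\{bT<n\}}+\frac{\eta T}{\sqrt n}
+\frac{\sqrt{\eta T}}{N^{\alpha/2}}\Big)^{1/2}\Bigg),\notag
\end{align}
where $C'$ depends in addition on $c_\nu$.
\end{corollary}

The summand $\mathbf 1_{\{bT<n\}}$ deserves a comment. The full statement in
\cite[Appendix C.2]{Muecke} has the summand $1$ in its place. The display in
\cite[Section 3]{Muecke}, which lists leading terms only, omits it. Thus
\eqref{eq:muecke} gives the bound with this summand in all cases, and the abbreviated
display verbatim as soon as SGD makes one pass over the data. The summand cannot be
omitted in general, see Example~\ref{ex:one}.

\subsection{Well-specified Case}

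In the next two corollaries Assumptions \ref{ass:bounded} and
\ref{ass:holder}--\ref{ass:dim} hold, $\delta\in(0,1]$ is fixed and
$\eta_n\kappa^2\le\frac14$. The constant $C$ is independent of $n$ and $\delta$.

\begin{corollary}[Learning Rates, $r\ge\frac12$]\label{cor:well}
Let $r\ge\frac12$ and $k_n=n^{1/(2r+\nu)}$. Suppose that $\eta_nT_n\asymp k_n$ and that,
for some $c>0$,
\[
b_nT_n\ge c\,n,\qquad N_n\ge c\,k_n^{(2r+1)/\alpha}.
\]
Then for all large $n$, with probability at least $1-\delta$,
\[
\E\big[\|S\bar h_{T_n}-f_\rho\|_{L^2}\,\big|\,D\big]\le C\log(6/\delta)\,k_n^{-r}.
\]
\end{corollary}

\subsection{Mis-specified Case}

\begin{corollary}[Learning Rates, $r<\frac12$]\label{cor:mis}
Let $r<\frac12$.
\begin{enumerate}
\item If $2r+\nu>1$, Corollary \ref{cor:well} holds without change.
\item If $2r+\nu\le1$, it holds with $k_n=n/\log^pn$ for any $p>1$, and without any
condition on $b_n$.
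\end{enumerate}
\end{corollary}

\section{Discussion of Results}\label{sec:discussion}

\paragraph{Comparison to the original bounds.}
All parameter choices in the corollaries of \cite[Section 3]{Muecke} satisfy
$\eta_nT_n\asymp k_n$ and $b_nT_n\ge cn$, so their rates are recovered. The bag sizes
required there are of order
\[
\log^{2/\alpha}(n)\,k_n^{(2r+1)/\alpha},\qquad
\log^{2/\alpha}(n)\,k_n^{(2+\nu)/\alpha},\qquad k_n^{(3-2r)/\alpha}
\]
in the well-specified case and the two mis-specified cases, respectively. We save the
logarithm in the first and a power of $n$ in the other two. One pass over the data
suffices for these rates also when $r<\frac12$, in line with the one-stage results of
\cite{DB}.

\paragraph{Comparison to the original proof.}
Our proof never introduces GD on the first-stage data, and apart from a trivial boundary
case it uses no a priori norm bound for random iterates. It does not compare powers of
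empirical and population operators, which is why large $r$ needs no separate treatment.
The resolvent estimate of \cite{Fang}, the sample error lemma of \cite{FS} and the SGD
variance bound of \cite{MNR} are not used. Neither is the almost sure bound on the trace
of the $\nu$-th power of the empirical covariance that is assumed in
\cite[Appendix C.1]{Muecke}.

\paragraph{Comparison to one-stage SGD.}
Several ingredients are borrowed. Comparing SGD with empirical GD, and the latter with
the population path, is the method of Lin and Rosasco \cite{LinRosasco}, also used in
\cite{PRB,MNR}. Summing over time before taking norms is classical for averaged
iterates \cite{PJ}. The covariance comparison in Lemma~\ref{lem:first}(i) is standard,
see for instance \cite{FS}. Volterra-type relations for the residuals of SGD appear in
\cite{JinLu,Paquette,Jahn}, and summing such an inequality over time, as in \cite{Jahn},
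corresponds to our column sum bound. Our row sum bound corresponds to the uniform
covariance estimate in the short one-pass analyses \cite{Jain,Meterez}. What we add is
the use of both bounds together, for each data point and with a truncation, and their
combination with the time-averaged norm. The truncation is what keeps the growth of the
iterates for $r<\frac12$ out of the variance.

\paragraph{Comparison to two-stage KRR.}
For $\frac12\le r\le1$, our bag size agrees with the one obtained for KRR in \cite{Fang},
which removed a logarithm from \cite{Szabo}. We do not claim that it is necessary. For
KRR with a Gaussian kernel $K$, smaller bags are shown to suffice in \cite{Bachoc}, using
cancellations that we do not exploit.

\appendix

\section{First Results}\label{app:first}

We work under the hypotheses of Theorem~\ref{thm:main}. The symbol $\lesssim$ hides
constants that depend only on $\gamma,\kappa,\alpha,L,M,R,r$. For an operator $A$ we write
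$A_\lambda=A+\lambda$. For a sequence $w=(w_t)$ in a Hilbert space we use the
time-averaged norm
\[
\pn{w}^2=\frac1T\sum_{t=0}^{T-1}\|w_t\|^2 .
\]
Operators act on sequences termwise, and a fixed vector is read as a constant sequence.

\paragraph{A trivial case.}
Each step of \eqref{eq:sgd} applies a linear contraction and adds a vector of norm at most
$\eta\kappa M$, so $\|S\bar h_T\|_{L^2}\le\kappa^2M/\lambda$. If $\lambda>\kappa^2$, the error
is therefore at most $2M\lesssim\lambda^r$, and \eqref{eq:main} holds. In proving the
theorem we may thus assume $\lambda\le\kappa^2$.

\paragraph{Scalar estimates.}
Put
\[
\tau=\log(6/\delta)\ge1,\qquad n_*=\min\{n,bT\},\qquad
V=1+\lambda^{r-1/2}+\sqrt{\cN(\lambda)} .
\]
The number $d=\cN(\lambda)(1+\lambda/\|L_K\|)$ is the ratio of the trace of
$\Sigma\Sigma_\lambda^{-1}$ to its norm, so $d\ge1$ and \eqref{eq:n} gives
$\lambda n\ge32\kappa^2$. Also $\lambda bT=b/\eta\ge4\kappa^2$ and
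$\lambda\cN(\lambda)\le\kappa^2$. Hence
\begin{equation}\label{eq:scales}
n_*^{-1/2}\lesssim\sqrt\lambda,\qquad \sqrt\lambda\,V\lesssim1 .
\end{equation}
For $\sigma\in[0,\kappa^2]$ let $g_t(\sigma)=\eta\sum_{k=0}^{t-1}(1-\eta\sigma)^k$.
Bounding each term by $1$, or summing the geometric series, we get for $t\le T$
\begin{equation}\label{eq:g}
0\le g_t(\sigma)\le g_T(\sigma)\le\frac1{\max\{\sigma,\lambda\}}\le\frac2{\sigma+\lambda}.
\end{equation}

Population GD is defined by $u_0=0$ and $u_{t+1}=u_t+\eta S^*(f_\rho-Su_t)$. The next lemma
is the only place where Assumption~\ref{ass:source} is used.

\begin{lemma}[Population Path]\label{lem:path}
We have
\[
\|S\bar u_T-f_\rho\|_{L^2}\lesssim\lambda^r,\qquad
\max_{t\le T}\|u_t\|\lesssim V,\qquad \pn{Su-f_\rho}\lesssim\sqrt\lambda\,V .
\]
\end{lemma}

\begin{proof}
By induction, $f_\rho-Su_t=(I-\eta L_K)^tL_K^rh_\rho$ and $u_t=S^*g_t(L_K)L_K^rh_\rho$.
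For $t\ge T/2$ the first vector has norm at most
$R\sup_{\sigma\ge0}\sigma^re^{-\sigma/(2\lambda)}\lesssim\lambda^r$, which gives the first
claim. By \eqref{eq:g}, both $\sigma g_t(\sigma)^2$ and $\eta\sum_{k<T}(1-\eta\sigma)^{2k}$ are
at most $g_T(\sigma)$. Therefore both $\|u_t\|^2$ and
$\lambda^{-1}\pn{Su-f_\rho}^2=\eta\sum_{k<T}\|Su_k-f_\rho\|_{L^2}^2$ are at most
\[
R^2\sup_{\sigma\le\kappa^2}\sigma^{2r}g_T(\sigma)
\le R^2\sup_{\sigma\le\kappa^2}\max\{\sigma,\lambda\}^{2r-1}
\le R^2\max\{\lambda^{2r-1},\kappa^{4r-2}\}\lesssim V^2.\qedhere
\]
\end{proof}

\paragraph{Two Bernstein inequalities.}
Both are stated in a separable Hilbert space. The space $\cH_K$ is separable, because
$\cX$ is compact and both feature maps are continuous.
\begin{enumerate}
\item[(B1)] \cite[Proposition 2]{CDV}. Let $Z_1,\dots,Z_n$ be i.i.d.\ random vectors with
$\|Z_1\|\le B_1$ and $\E\|Z_1\|^2\le B_2^2$, and let $\delta'\in(0,1)$. With probability
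at least $1-\delta'$,
\[
\Big\|\frac1n\sum_jZ_j-\E Z_1\Big\|\le
2\log(2/\delta')\Big(\frac{2B_1}n+\frac{B_2}{\sqrt n}\Big).
\]
\item[(B2)] \cite[Theorem 7.7.1]{Tropp}. Let $Y_j$ be finitely many independent, centered,
self-adjoint random operators with $\|Y_j\|\le B$ and $\sum_j\E Y_j^2\preceq W$, where
$W\neq0$ is trace class. For $\ell\ge\|W\|^{1/2}+B/3$,
\[
\mathbb P\Big(\sum_jY_j\not\preceq\ell I\Big)\le
\frac{4\tr W}{\|W\|}\exp\Big(-\frac{\ell^2/2}{\|W\|+B\ell/3}\Big).
\]
\end{enumerate}
In \cite{Tropp}, (B2) is stated for matrices. It extends as in \cite{Minsker}: take an
eigenbasis of $W$ that starts with a top eigenvector, compress to its first $k$ vectors,
and let $k\to\infty$.

\section{Tail-Averaged SGD on a Fixed Sample}\label{app:fixed}

In this section the bags and labels are fixed, and only $J$ is random. We equip $\R^n$
with the norm $\|v\|^2=\frac1n\sum_jv_j^2$ and write $y=(y_j)_j$. Put
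$\hat\phi_j=K_{\hat\mu_j}$ and define
\[
\hat X:\cH_K\to\R^n,\quad \hat Xf=(\langle f,\hat\phi_j\rangle)_j,\qquad
A=\hat X^*\hat X=\frac1n\sum_j\hat\phi_j\otimes\hat\phi_j,\qquad Q=I-\eta A .
\]
The extent to which $(u_t)$ fails to be a GD path for this sample is measured by
\[
\zeta_t=\hat X^*(y-\hat Xu_t)-\frac{u_{t+1}-u_t}{\eta},\qquad
\Delta=\pn{A_\lambda^{-1/2}\zeta}.
\]

\begin{proposition}\label{prop:fixed}
For every $y^*\in[-M,M]^n$,
\[
\E_J\|A_\lambda^{1/2}(\bar h_T-\bar u_T)\|\le10\,\Delta+
\frac{16M\|\hat XA_\lambda^{-1/2}\|_{\HS}+7\kappa\lambda^{-1/2}\pn{\hat Xu-y^*}}{\sqrt{bT}} .
\]
\end{proposition}

\begin{proof}
Write \eqref{eq:sgd} as $h_{t+1}=h_t+\eta\hat X^*(y-\hat Xh_t)+\eta\xi_t$. Given the earlier
batches, $\xi_t$ is a centered average of $b$ i.i.d.\ terms. So the $\xi_t$ are martingale
differences, and for every fixed bounded linear map $F$ from $\cH_K$ to a Hilbert space,
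\begin{equation}\label{eq:xi}
\E_J\|F\xi_t\|^2\le\frac1{bn}\sum_{j=1}^nv_{t,j}\|F\hat\phi_j\|^2,\qquad
v_{t,j}:=\E_J\big(y_j-\langle h_t,\hat\phi_j\rangle\big)^2 .
\end{equation}
Since $h_{t+1}-u_{t+1}=Q(h_t-u_t)+\eta(\zeta_t+\xi_t)$, we have
\[
h_t-u_t=a_t+m_t,\qquad a_t=\eta\sum_{s<t}Q^{t-1-s}\zeta_s,\qquad
m_t=\eta\sum_{s<t}Q^{t-1-s}\xi_s ,
\]
where $a_t$ does not depend on $J$ and $\E_Jm_t=0$.

\medskip\noindent\textbf{(1) Bounding the mean.}
Along an eigenvector of $A$ with eigenvalue $\sigma$, the sequence $(a_{t+1})_{t<T}$ is
obtained by convolving $(\zeta_s)_{s<T}$ with a kernel of $\ell^1$-norm
$g_T(\sigma)\le2/(\sigma+\lambda)$. Young's inequality, summed over an eigenbasis, gives
$\frac1T\sum_{t=0}^T\|A_\lambda^{1/2}a_t\|^2\le4\Delta^2$. By convexity, and since
$\|\hat Xf\|\le\|A_\lambda^{1/2}f\|$,
\begin{equation}\label{eq:mean}
\|A_\lambda^{1/2}\bar a_T\|\le\sqrt8\,\Delta,\qquad \pn{\hat Xa}\le2\Delta .
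\end{equation}

\medskip\noindent\textbf{(2) Bounding the residuals.}
Let $p_t=\hat X(u_t+a_t)-y^*$. Then
\[
v_{t,j}=(y_j-y_j^*-p_{t,j})^2+\E_J\langle m_t,\hat\phi_j\rangle^2 .
\]
By the orthogonality of martingale differences and \eqref{eq:xi}, we obtain, entrywise for
$0\le t<T$ and $1\le j\le n$,
\begin{equation}\label{eq:volterra}
v\le8M^2+2p^2+\Gamma v,\qquad
\Gamma_{(t,j),(s,i)}=
\begin{cases}
\dfrac{\eta^2}{bn}\langle\hat\phi_j,Q^{t-1-s}\hat\phi_i\rangle^2,&s<t,\\[4pt]
0,&s\ge t.
\end{cases}
\end{equation}
As $Q$ is self-adjoint, the row and the column of $\Gamma$ with index $(t,j)$ each sum to at
most
\[
\frac{\eta^2}b\sum_{k<T}\langle\hat\phi_j,AQ^{2k}\hat\phi_j\rangle
\le\frac{\eta\kappa^2}b\sup_{\sigma\le\kappa^2}\sigma g_T(\sigma)\le\frac14 .
\]
Let $z=(v-16M^2)_+$. The row sums give $\Gamma v\le4M^2+\Gamma z$, so \eqref{eq:volterra}
implies $z\le2p^2+\Gamma z$. Summing over $(t,j)$ and using the column sums, we get
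$\frac34\sum z_{t,j}\le2\sum p_{t,j}^2$. Thus
\begin{equation}\label{eq:resid}
v\le16M^2+z,\qquad \frac1{nT}\sum_{t,j}z_{t,j}\le3\pn{p}^2 .
\end{equation}

\medskip\noindent\textbf{(3) Bounding the averaged noise.}
Exchanging the two sums in $\bar m_T$ gives $\bar m_T=\sum_{s<T}w_s(A)\xi_s$, where
\[
0\le w_s(\sigma)=\frac{\eta}{\lceil T/2\rceil}
\sum_{\max\{s,\lfloor T/2\rfloor\}<t\le T}(1-\eta\sigma)^{t-1-s}
\le\frac2Tg_T(\sigma)\le\frac4{T(\sigma+\lambda)} .
\]
We use orthogonality and \eqref{eq:xi} once more, and then \eqref{eq:resid} together with
$\|A_\lambda^{-1/2}\hat\phi_j\|^2\le\kappa^2/\lambda$:
\[
\E_J\|A_\lambda^{1/2}\bar m_T\|^2
\le\frac{16}{bT}\cdot\frac1{nT}\sum_{s,j}v_{s,j}\|A_\lambda^{-1/2}\hat\phi_j\|^2
\le\frac{16}{bT}\Big(16M^2\|\hat XA_\lambda^{-1/2}\|_{\HS}^2
+\frac{3\kappa^2}\lambda\pn{p}^2\Big).
\]
Take square roots, and insert $\pn{p}\le\pn{\hat Xu-y^*}+2\Delta$. Since
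$\kappa/\sqrt{\lambda bT}\le\frac12$, the term $2\Delta$ contributes at most $7\Delta$.
Adding the first bound in \eqref{eq:mean} proves the claim.
\end{proof}

\section{Results for Two-Stage SGD}\label{app:main}

\subsection{Bounding the First Stage}

Put $\phi_j=K_{\mu_j}$, $Xf=(\langle f,\phi_j\rangle)_j$, $y^*_j=f_\rho(\mu_j)$ and
\[
\zeta^0_t=X^*(y-Xu_t)-S^*(f_\rho-Su_t).
\]

\begin{lemma}\label{lem:first}
With probability at least $1-\delta$ over $D$, the following hold together:
\begin{enumerate}
\item[(i)] $\Sigma_\lambda\preceq2(X^*X+\lambda)$;
\item[(ii)] $\pn{\Sigma_\lambda^{-1/2}\zeta^0}\lesssim\tau V/\sqrt n$;
\item[(iii)] $\|X\Sigma_\lambda^{-1/2}\|_{\HS}+\lambda^{-1/2}\pn{Xu-y^*}\lesssim\tau V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each statement fails with probability at most $\delta/3$. Let
$\psi_j=\Sigma_\lambda^{-1/2}\phi_j$ and $B=\kappa^2/\lambda\le n/32$. Then
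$\|\psi_j\|^2\le B$, $\E[\psi_j\otimes\psi_j]=\Sigma\Sigma_\lambda^{-1}$ and
$\E\|\psi_j\|^2=\cN(\lambda)$.

For (i), apply (B2) to $Y_j=\Sigma\Sigma_\lambda^{-1}-\psi_j\otimes\psi_j$, with
$W=nB\,\Sigma\Sigma_\lambda^{-1}$ and $\ell=n/2$. Here $\|W\|\le nB$ and $\tr W/\|W\|=d$.
By \eqref{eq:n}, $n/B\ge32\log(4/\delta)\log(ed)\ge32\log(4d/\delta)$. The failure
probability is therefore at most $4d\exp(-3n/(28B))\le4d\,(\delta/4d)^3\le\delta/3$.
Outside this event $\Sigma-X^*X\preceq\frac12\Sigma_\lambda$, which is (i).

For the other two statements consider the i.i.d.\ variables
\[
q_j=\|\psi_j\|^2+\frac1{\lambda T}\sum_{t<T}\big(u_t(\mu_j)-y^*_j\big)^2,\qquad
Z_j=\big((y_j-u_t(\mu_j))\psi_j\big)_{t<T},
\]
where $Z_j$ takes values in the Hilbert space $(\cH_K^T,\pn{\cdot})$. By
Lemma~\ref{lem:path} and $|u_t(\mu_j)|\le\kappa\|u_t\|$,
\[
\E q_j\lesssim V^2,\qquad 0\le q_j\lesssim V^2/\lambda\lesssim nV^2 .
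\]
From $(y_j-u_t(\mu_j))^2\le8M^2+2(u_t(\mu_j)-y_j^*)^2$ and $\|\psi_j\|^2\le\kappa^2/\lambda$ we
get $\pn{Z_j}^2\lesssim q_j$. Moreover,
\[
\frac1n\sum_jZ_j-\E Z_1=\Sigma_\lambda^{-1/2}\zeta^0,\qquad
\frac1n\sum_jq_j=\|X\Sigma_\lambda^{-1/2}\|_{\HS}^2+\lambda^{-1}\pn{Xu-y^*}^2 .
\]
Now (B1) for $Z_j$, with $B_1\lesssim\sqrt nV$ and $B_2\lesssim V$, gives (ii). Applied to
$q_j$, with $B_1\lesssim nV^2$ and $B_2^2=B_1\E q_1\lesssim nV^4$, it gives
$\frac1n\sum_jq_j\lesssim\tau V^2$ and hence (iii).
\end{proof}

\subsection{Bounding the Second Stage and Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $D$ in the event of Lemma~\ref{lem:first}. The bags enter our estimates only through
\[
\theta=\lambda^{-1/2}\|\hat X-X\|_{\HS},\qquad\text{that is,}\qquad
\theta^2=\frac{\eta T}n\sum_j\|\hat\phi_j-\phi_j\|^2 .
\]
Given the first stage, $\hat\mu_j$ is an average of $N$ i.i.d.\ vectors with mean $\mu_j$ and
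norm at most $\gamma$. So $\E[\|\hat\mu_j-\mu_j\|^2|D]\le\gamma^2/N$, and
Assumption~\ref{ass:holder} and Jensen's inequality give
\begin{equation}\label{eq:theta}
\E[\theta^2|D]\le L^2\gamma^{2\alpha}\,\frac{\eta T}{N^\alpha}.
\end{equation}

Since $\|Xf\|^2\le2\|\hat Xf\|^2+2\theta^2\lambda\|f\|^2$, part (i) of Lemma~\ref{lem:first} yields
$\Sigma_\lambda\preceq4(1+\theta^2)A_\lambda$. Hence
\begin{equation}\label{eq:omega}
\|\Sigma_\lambda^{1/2}A_\lambda^{-1/2}\|=\|A_\lambda^{-1/2}\Sigma_\lambda^{1/2}\|\le2(1+\theta).
\end{equation}
We now bound the three quantities in Proposition~\ref{prop:fixed}. By the triangle
inequality, part (iii) and Lemma~\ref{lem:path},
\begin{align*}
\|\hat XA_\lambda^{-1/2}\|_{\HS}&\le2(1+\theta)\|X\Sigma_\lambda^{-1/2}\|_{\HS}+\theta
\lesssim(1+\theta)\tau V,\\
\lambda^{-1/2}\pn{\hat Xu-y^*}&\le\lambda^{-1/2}\pn{Xu-y^*}+\theta\pn{u}
\lesssim(1+\theta)\tau V .
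\end{align*}
For the third, write
\[
\zeta_t=\zeta_t^0+(\hat X-X)^*(y-Xu_t)+\hat X^*(X-\hat X)u_t .
\]
We have $\|A_\lambda^{-1/2}(\hat X-X)^*\|\le\theta$ and $\|A_\lambda^{-1/2}\hat X^*\|\le1$. By
part (iii), Lemma~\ref{lem:path} and \eqref{eq:scales}, we also have
$\pn{y-Xu}\le2M+\pn{Xu-y^*}\lesssim\tau$ and $\sqrt\lambda\pn{u}\lesssim1$. With part (ii)
this gives
\[
\Delta\le2(1+\theta)\pn{\Sigma_\lambda^{-1/2}\zeta^0}+\theta\pn{y-Xu}+\theta\sqrt\lambda\pn{u}
\lesssim\tau\Big((1+\theta)\frac V{\sqrt n}+\theta\Big).
\]
As $V/\sqrt{n_*}\lesssim1$ by \eqref{eq:scales}, Proposition~\ref{prop:fixed} becomes
\[
\E_J\|A_\lambda^{1/2}(\bar h_T-\bar u_T)\|\lesssim\tau\Big(\frac V{\sqrt{n_*}}+\theta\Big).
\]

It remains to pass to $L^2$. Let $\beta=\|\Sigma\Sigma_\lambda^{-1}\|^{1/2}$, so that
$\beta\le\min\{1,\sqrt{\cN(\lambda)}\}$. By \eqref{eq:omega},
$\|Sf\|_{L^2}\le\beta\|\Sigma_\lambda^{1/2}f\|\le2\beta(1+\theta)\|A_\lambda^{1/2}f\|$. Using
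$\beta V\le\lambda^{r-1/2}+2\sqrt{\cN(\lambda)}$ and \eqref{eq:scales}, we conclude that
\[
\E_J\|S(\bar h_T-\bar u_T)\|_{L^2}
\lesssim\tau\Big(\frac{\beta V}{\sqrt{n_*}}+\theta+\theta^2\Big)
\lesssim\tau\Big(\lambda^r+\sqrt{\frac{\cN(\lambda)}{n_*}}+\theta+\theta^2\Big).
\]
Average over the bags with \eqref{eq:theta}, and add the bias
$\|S\bar u_T-f_\rho\|_{L^2}\lesssim\lambda^r$ from Lemma~\ref{lem:path}. This is
\eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:muecke}]
If $bT\ge n$, the second term of \eqref{eq:main} is $\sqrt{\cN(\lambda)/n}$. Otherwise its
square is $\cN(\lambda)/(bT)\le c_\nu\frac\eta b(\eta T)^{\nu-1}$. Consider the last two
terms of \eqref{eq:main}. If $\lambda\le\kappa^2$, then $T\ge4$ and
$\sqrt{\eta T}\le\kappa\eta T$, so they are $\lesssim\log(T)\,\eta T/N^{\alpha/2}$.
If $\lambda>\kappa^2$, they are $\lesssim1\lesssim(\eta T)^{-r}$.
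\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:well} and \ref{cor:mis}]
In every case $k_n\to\infty$ and $k_n\log k_n=o(n)$, so \eqref{eq:n} holds for large $n$.
The first, third and fourth terms of \eqref{eq:main} are $O(k_n^{-r})$, by the choice of
$\eta_nT_n$ and $N_n$. If $2r+\nu>1$, the square of the second term is
$O(k_n^\nu/n)=O(k_n^{-2r})$. If $2r+\nu\le1$, it is $O(k_n^{\nu-1})=O(k_n^{-2r})$ for any
$b_n$, by \eqref{eq:scales}.
\end{proof}

\subsection{Additional Material}

\begin{example}\label{ex:one}
The summand $\mathbf 1_{\{bT<n\}}$ cannot be deleted from \eqref{eq:muecke}. Take
$K\equiv1$, so that $\cH_K=\R$, and let the labels be fair signs independent of the inputs.
Then $f_\rho=0$, and all assumptions hold with $r=\nu=1$. Let $b=1$, $\eta=\frac18$ and
$\delta=\frac12$. With the weights $w_s$ from Appendix~\ref{app:fixed},
\[
\bar h_T=\sum_{s<T}w_s(1)\,y_{j_{s+1}},\qquad \sum_{s<T}w_s(1)^2\ge\frac{\eta^2}T,
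\]
because $w_s(1)\ge\eta/\lceil T/2\rceil$ for $\lfloor T/2\rfloor\le s<T$. Fix $T$ and let
$n,N\to\infty$. Almost surely, the law of the selected labels given $D$ tends to that of
independent fair signs. By Khintchine's inequality, the left side of \eqref{eq:muecke} then
has a limit of at least $\eta/\sqrt{3T}$. Without the summand, the right side tends to
$C'\log(12)/(\eta T)$, which is smaller when $T$ is large.
\end{example}

\end{document}
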